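# List Estimation of a High-Dimensional Gaussian Mean from M-ary Quantized Data up to the Byzantine Blinding Fraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sensors that observe a $d$-dimensional vector of norm at most $s\sqrt d$ in standard Gaussian noise, and that each report one of $M$ symbols. An omniscient attacker reads all the symbols and rewrites a fraction $\alpha$ of its choice. The fusion center (FC) returns a list, of size subexponential in $d$, that must contain an accurate estimate with probability tending to one.

For networks with feedback, we determine the exact minimax error as $d\to\infty$, for every $M$ and every $0<\alpha<(M-1)/M$, in terms of a Gaussian partition problem. For binary sensors it is $\min\{s,\tan\pi\alpha\}\sqrt d$. If $1-\alpha=M^{-\gamma}$, the coefficient of $\sqrt d$ tends to $\min\{s,2\sqrt\gamma/(1-\gamma)\}$ as $M\to\infty$. The same partition problem gives the blinding fraction at each signal-to-noise ratio, with or without feedback.

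For networks without feedback, we find the error up to universal constants for all $M$ and all $1/4\le\alpha<(M-1)/M$. This requires enough sensors, and a dimension at least logarithmic in the inverse distance from $\alpha$ to $(M-1)/M$. Our fusion rules use exhaustive search.

## I. Introduction

In a distributed inference network, sensors compress their observations into short messages, and an FC combines them. Byzantine attacks falsify some of these messages. A designer needs to know how many false messages a given alphabet can withstand, and how much accuracy remains below that limit.

Marano *et al.* [1] studied this question for detection, with an attacker who knows the true hypothesis. Nadendla, Han and Varshney [2] studied $M$-ary messages and an attacker who knows neither the true state nor the quantizers. They showed that such an attacker needs a fraction $(M-1)/M$ of the nodes to *blind* the FC. This suggests that a few extra bits can defeat even a Byzantine majority. Their attacker, however, flips symbols independently through a fixed matrix, and their performance measures presume that the FC knows the resulting distribution. They left open the best attack below the blinding fraction, outside a symmetric class.

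Cheu *et al.* [3] and Acharya *et al.* [4] showed that privacy and communication constraints amplify the effect of manipulated messages. In particular, [4] gives the error for learning discrete distributions up to logarithmic factors, and we adopt its threat model. Abdalla and Chen [5] constructed nearly optimal mean estimators that use one bit per coordinate and tolerate a small corrupted fraction. These works do not treat a corrupted majority.

Against a majority, the FC must be allowed a list of candidates, because the attacker can imitate a second parameter value. Charikar *et al.* [6] developed this approach for unquantized data. Diakonikolas *et al.* [7] proved that the optimal Gaussian error with short lists is of order $\sqrt{\ln(1/(1-\alpha))}$. Longer lists do better when the honest samples remain i.i.d. [8]. In coding theory, $(M-1)/M$ is the classical limit of list decoding [9], but there a single encoder knows the message exactly. Sensors hold different noisy versions of it.

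In this paper, we drop both ignorance assumptions of [2] and optimize over all quantizers, fusion rules and attacks for the Gaussian location model. We make three contributions.

1. We find the exact high-dimensional blinding fraction at every signal-to-noise ratio (SNR). It increases to $(M-1)/M$. Thus the threshold of [2] can be approached without any secrecy, provided that lists are allowed.
2. With feedback, we find the exact asymptotic minimax error at every attack level below $(M-1)/M$.
3. Without feedback, for $\alpha\ge1/4$ and sufficiently large dimension and network size, we find the error up to constants that depend on neither $M$ nor $\alpha$.

We are not aware of earlier matching bounds for quantized mean estimation under a corrupted majority.

Section II gives the model, and Section III constructs the attack. Sections IV and V treat networks with and without feedback. Section VI uses one trusted sensor to turn the list into a single estimate, and Section VII concludes.

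## II. System Model

The parameter $\theta\in\mathbb R^d$ satisfies $|\theta|\le R=s\sqrt d$, so $s^2$ is the SNR per coordinate. Sensor $i\in\{1,\dots,N\}$ observes
$$X_i=\theta+Z_i,\qquad Z_i\sim\mathcal N(0,I_d)\ \text{independent}.$$
It draws a symbol $u_i\in\{1,\dots,M\}$ from a Markov kernel $W_i(\cdot\mid X_i)$, called its *quantizer*. The FC receives $v_i$.

The quantizers may depend on a public random seed $U$, drawn after $\theta$ is fixed. In a network *with feedback*, $W_i$ may also depend on $v_1,\dots,v_{i-1}$, through a noiseless public broadcast by the FC. A network with neither seed nor feedback is called *fixed*.

The attacker knows $\theta$, the seed, all observations and all sensor coins. Its only constraint is
$$\#\{i:v_i\ne u_i\}\le\alpha N.$$
From $(U,\mathbf v)$, the FC forms a list $\mathcal L$ of at most $L$ points. The failure probability at radius $r$ is
$$P_e(r)=\sup_{|\theta|\le R}\ \sup_{\text{attacks}}\ \Pr\{\operatorname{dist}(\theta,\mathcal L)>r\}.$$

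Throughout, $0<\alpha<1-1/M$, and
$$\beta=1-\alpha,\qquad \delta=\beta-\frac1M,\qquad h=\ln(\beta M)=\ln(1+M\delta).$$
Thus $\delta$ is the distance to the threshold of [2]. We write $\Phi$ for the standard normal distribution function and $Q=1-\Phi$. The letters $Y,Z$ denote independent standard Gaussian vectors. The letters $c,C$ denote positive universal constants, which may change from line to line.

## III. Optimal Byzantine Attacks

A quantizer $W$ on $\mathbb R^k$ produces the symbol distribution
$$p_m(\theta)=\mathbb E\,W(m\mid\theta+Z).$$
The attacker can convert $p=p(\theta)$ into any target distribution $q\neq p$ with the flipping matrix
$$\mathbb P_{ll}=\min\{1,q_l/p_l\},\qquad \mathbb P_{lm}=(1-\mathbb P_{ll})\frac{(q_m-p_m)_+}{\sum_j(q_j-p_j)_+}\quad(m\ne l).\tag{1}$$
If $q=p$, it uses the identity. This is the maximal coupling, and couplings were used as attacks in [4]. It leaves the symbol unchanged with probability $\sum_m\min\{q_m,p_m\}$.

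If $q$ does not depend on $\theta$, the output reveals nothing. The cheapest such target for a Gaussian cloud of parameters defines the *overlap* and the *blinding function*:
$$\Omega(W,s)=\max_q\ \mathbb E\sum_{m=1}^M\min\{q_m,p_m(sY)\},\qquad A_M(s)=1-\inf_{k,W}\Omega(W,s).\tag{2}$$

The next lemma turns overlap into an estimation bound. It allows the cloud to have a random center, which is needed in Section V.

**Lemma 1.** *Let $\tau,\varepsilon>0$ and $0<\eta<1$. Let $\mu\sim\mathcal N(0,\tau_0^2I_d)$, with $\tau_0=0$ if the network uses feedback, and write $W^\mu=W(\cdot\mid\mu+\cdot)$. Suppose that $\mathbb E\,\Omega(W^\mu,\tau)\ge\beta+\varepsilon$ for every quantizer on $\mathbb R^d$, and that*
$$R\ge(1+\eta)\sqrt{(\tau_0^2+\tau^2)d},\qquad r\le(1-\eta)\tau\sqrt d.$$
*Put $\Delta=(L+1)e^{-\eta^2d/2}$. Then $P_e(r)\ge\varepsilon-\Delta$. For a fixed network, also $P_e(r)\ge1-e^{-N\varepsilon^2/2}-2\Delta/\varepsilon$.*

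*Proof.* Draw $\theta=\mu+\tau Y$, and first ignore the budget. At step $i$, apply (1) with the least-norm target $q_i$ attaining $\Omega(W_i^\mu,\tau)$. Given $\mu$, $\theta$, $U$ and the previously received symbols, $v_i$ has law $q_i$, which does not involve $Y$. Hence $Y$ is independent of $(\mu,U,\mathbf v)$, and
$$\Pr\{v_i=u_i\}=\mathbb E\,\Omega(W_i^\mu,\tau)\ge\beta+\varepsilon.$$
The unchanged fraction is therefore at least $\beta$ with probability at least $\varepsilon$. On that event, this run coincides with the admissible attack that stops flipping when its budget is spent.

Among balls of a given radius, the centered one has the largest Gaussian measure. By the Chernoff bounds for $|Y|$, the event
$$\mathcal B=\{|\theta|>R\}\cup\{\operatorname{dist}(\theta,\mathcal L)\le r\}$$
has probability at most $\Delta$ in the unrestricted run. The first claim follows.

For a fixed network, let $\mathcal G$ be the event that the expected unchanged fraction, given $(\mu,\theta)$, is at least $\beta+\varepsilon/2$. Then $\Pr(\mathcal G)\ge\varepsilon/2$, so $\Pr(\mathcal B\mid\mathcal G)\le2\Delta/\varepsilon$. Given $(\mu,\theta)$, the flips are independent. On $\mathcal G$, Hoeffding's inequality bounds the conditional probability of exceeding the budget by $e^{-N\varepsilon^2/2}$. ∎

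We next describe the blinding function.

**Theorem 1.**

*(a) $A_M$ is strictly increasing and left-continuous on $(0,\infty)$. Its limits at $0$ and $\infty$ are $0$ and $(M-1)/M$.*

*(b) $A_2(s)=\pi^{-1}\arctan s$.*

*(c) For fixed $s$, as $M\to\infty$,*
$$1-A_M(s)=M^{-\gamma(s)+o(1)},\qquad \gamma(s)=\frac{\sqrt{1+s^2}-1}{\sqrt{1+s^2}+1}.$$

*Proof.* See Appendix B. ∎

Table I evaluates these formulas. Its last column is the threshold of [2].

*Table I. The blinding function at several SNRs.*

| SNR $s^2$ | −10 dB | 0 dB | 10 dB | 20 dB | $\infty$ |
|---|---|---|---|---|---|
| $A_2(s)$ | 0.097 | 0.250 | 0.403 | 0.468 | 1/2 |
| $\gamma(s)$ | 0.024 | 0.172 | 0.537 | 0.819 | 1 |

## IV. Distributed Estimation with Feedback

We now show that no attack, however coordinated, forces a larger asymptotic error than the attack of Section III.

**Problem 1.** *Fix $M$, $\alpha$ and $s$. Call $\varrho$ achievable if some sequence of networks with feedback, with arbitrary $N$ and $\ln L=o(d)$, has $P_e(\varrho\sqrt d)\to0$ as $d\to\infty$. Find the infimum $\varrho^*$ of the achievable values.*

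Define
$$s^*(M,\alpha)=\inf\{s'>0:A_M(s')>\alpha\}.$$
This number is positive and finite by Theorem 1(a).

**Theorem 2.** *For every $M\ge2$, $0<\alpha<(M-1)/M$ and $s>0$,*
$$\boxed{\ \varrho^*=\min\{s,\ s^*(M,\alpha)\}.\ }$$
*Every $\varrho>\varrho^*$ is achieved with $O(d)$ sensors, $O(1)$ rounds of feedback, a list of size $O(1)$ and exponentially small failure probability in $d$. The constants depend on $M,\alpha,s,\varrho$. If $\varrho<\varrho^*$ and $\ln L=o(d)$, then $\liminf P_e(\varrho\sqrt d)>0$, whatever the number of sensors.*

*Moreover, if $\alpha<A_M(s)$, some $\varrho<s$ is achievable without feedback.*

*Proof.* See Appendix C. ∎

The estimate $0$ has error at most $s\sqrt d$ and uses no data. If $\alpha\ge A_M(s)$, Theorem 2 says that no network improves on the coefficient $s$. If $\alpha<A_M(s)$, a network without feedback does. Therefore $A_M(s)$ is the exact high-dimensional blinding fraction in both settings.

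Theorem 1 makes the answer explicit in two cases:
$$s^*(2,\alpha)=\tan\pi\alpha,\qquad \lim_{M\to\infty}s^*(M,1-M^{-\gamma})=\frac{2\sqrt\gamma}{1-\gamma}\quad(0<\gamma<1).\tag{3}$$

The main obstacle to achievability is that the attacker can destroy entire rounds without being noticed. The FC therefore maintains a growing subspace, rather than a current estimate. Sensors quantize the component of their observation orthogonal to it. A destroyed round adds only a few useless directions, while a sufficiently intact round adds a direction correlated with the remaining error. The test that finds this direction is the dual of the attacker's optimization in (2).

## V. Distributed Estimation without Feedback

For the parallel topology used in [2], we give finite-dimensional bounds that are uniform in the alphabet size and the attack level. Set
$$r_0=\sqrt{\ln\frac1\delta}\left(1+\frac{\sqrt{d\ln M}}{\ln(1+M\delta)}\right).\tag{4}$$

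**Theorem 3.** *There are universal constants $c,C$ such that the following holds for $M\ge2$, $1/4\le\alpha<(M-1)/M$, $R>0$ and $d\ge C\ln(1/\delta)$.*

*(a) Let $L=\lceil64\ln M/(h\delta)\rceil$ and $N\ge CdL\delta^{-1}\ln(2+R)$. There is a network with a public seed, no feedback and list size at most $L$, for which $P_e(Cr_0)\le e^{-c\delta N}$.*

*(b) Every network without feedback, with any $N$ and list size at most $e^{cd}$, satisfies*
$$P_e\big(c\min\{R,r_0\}\big)\ge\delta/16.$$
*If $M\delta\ge1/48$, this also holds with feedback. For fixed networks with $N\ge C/\delta^2$, the bound improves to $1/2$.*

*Proof.* See Appendices D and E. ∎

Thus, with enough sensors, the smallest reliably achievable radius is of order $\min\{R,r_0\}$. Three consequences deserve mention.

First, the radius and list size in (a) do not depend on $R$. Only the number of sensors does, and only logarithmically.

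Second, if $\ln M\ge d$ and $\beta\ge M^{-1/2}$, the radius is of order $\sqrt{\ln(1/\beta)}$ and $L=O(1/\beta)$. These are the unquantized orders in [7].

Third, feedback gains at most a constant factor when $M\delta\ge1/48$, but its gain is unbounded closer to the threshold. For $M=2$ and large enough $s$, the error is $\cot(\pi\delta)\sqrt d$ with feedback. Without feedback, it is of order $\delta^{-1}\sqrt{d\ln(1/\delta)}$.

## VI. Mitigation with a Single Trusted Sensor

A little trusted data can resolve a list, as in the semi-verified model of [6]. Suppose that the FC sends its list to one trusted sensor. This sensor takes a fresh observation and returns the index of the nearest entry, using $\lceil\log_2L\rceil$ bits.

Suppose one entry lies within $r$ of $\theta$, and another lies farther than $r+x$. Their bisecting hyperplane is at distance at least $x/2$ from $\theta$. The selected entry therefore has error at most $r+x$, except with probability $P_e(r)+Le^{-x^2/8}$.

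Taking $x=d^{1/4}$ shows that every $\varrho>\varrho^*$ is attained by a *single estimate*, using $O(1)$ trusted bits. Conversely, $o(d)$ trusted bits supplied after the untrusted transmissions cannot improve on $\varrho^*$. Enumerating their possible values gives a list of size $e^{o(d)}$, to which Theorem 2 applies.

## VII. Concluding Remarks

For high-dimensional Gaussian list estimation, one function $A_M$ determines both the blinding fraction and the exact error with feedback. Without feedback, (4) gives the order of the error under the conditions of Theorem 3.

Several questions remain. We have no closed form for $A_M$ at finite $M\ge3$, and no exact error constant without feedback. Our fusion rules take exponential time, and we do not claim that the number of sensors in Theorem 3(a) is optimal. Finally, our achievability results cover nodes captured in advance, but our lower bounds use the attacker's freedom to choose its victims after reading their symbols.

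## Appendix A: Bounds on the Overlap

We use three published inequalities.

- **Borell** [10], [11, Sec. 11.3]. If $X,Y$ are standard Gaussian vectors with correlation $\rho\in[0,1)$, and $f,g$ take values in $[0,1]$, then
$$\mathbb Ef(X)g(Y)\le\Pr\{X_1\ge Q^{-1}(\mathbb Ef),\ Y_1\ge Q^{-1}(\mathbb Eg)\}.$$
- **Gross** [12]. For smooth positive $f$ under the standard Gaussian measure, $\mathbb E[f\ln(f/\mathbb Ef)]\le\frac12\mathbb E[|\nabla f|^2/f]$.
- **Bretagnolle–Huber** [13]. Total variation and Kullback–Leibler divergence satisfy $\mathrm{TV}\le\sqrt{1-e^{-\mathrm{KL}}}$.

We also use the elementary facts that $Q(x)e^{x^2/2}$ decreases, and that
$$Q^{-1}(x/2)\ge c\sqrt{\ln(1/x)}\qquad(0<x\le7/8).\tag{5}$$
Write $\kappa=\sqrt{1+s^2}$ and $t_M=Q^{-1}(1/(2M))$. Note that $\sqrt{\gamma(s)}=(\kappa-1)/s=s/(\kappa+1)$.

We have $\nabla p_m(\theta)=\mathbb E[Z\,W(m\mid\theta+Z)]$. Among $[0,1]$-valued functions with a given mean, a half-space indicator maximizes a directional moment. Hence
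$$|\nabla p_m|\le\Phi'(\Phi^{-1}(p_m))\le p_m\sqrt{2\ln(1/p_m)}.\tag{6}$$
For the last step, let $x$ be the mean of $Z_1$ on its upper tail of mass $p_m$. Jensen's inequality gives $e^{x^2}\le e^{x^2/2}/p_m$.

Next, put $a_m=\mathbb Ep_m(sY)$. For every $q\in[0,1]$,
$$\mathbb E\min\{q,p_m(sY)\}\ge\mathbb E\min\{q,\tilde p\},\qquad \tilde p=Q\big(\kappa Q^{-1}(a_m)-sY_1\big).\tag{7}$$
Indeed, with $B=\{y:p_m(sy)>q\}$, the left side equals
$$q\Pr\{Y\in B\}+a_m-\mathbb E[W(m\mid sY+Z)\mathbf 1_B(Y)].$$
By Borell's inequality, this is at least $\mathbb E[q\mathbf 1_H+\tilde p\mathbf 1_{H^c}]$, where $H=\{Y_1\ge Q^{-1}(\Pr\{Y\in B\})\}$. This proves (7).

**Lemma 2.** *If $u\sim W(\cdot\mid sY+Z)$, then*
$$1-\Omega(W,s)=\sup_{\varphi_1,\dots,\varphi_M:\mathbb R^k\to[0,1]}\Big\{\mathbb E\varphi_u(Y)-\max_m\mathbb E\varphi_m(Y)\Big\}.$$

*Proof.* Since $\min\{q,p\}=\min_{0\le x\le1}(xq+(1-x)p)$,
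$$\Omega=\max_q\inf_\varphi\Big\{\sum_mq_m\mathbb E\varphi_m(Y)+1-\mathbb E\varphi_u(Y)\Big\}.$$
The expression is affine in each argument, $q$ ranges over a compact simplex, and $\varphi$ ranges over a convex set. The minimax theorem exchanges the two operations. ∎

**Lemma 3.** *Every $M$-ary quantizer on $\mathbb R^k$ satisfies*

*(i) $\Omega(W,s)\ge1-\sqrt{1-M^{-s^2}}$;*

*(ii) $\Omega(W,s)\ge\frac12Q\big(t_M\sqrt{\gamma(s)}\big)$;*

*(iii) $\Omega(W,s)\ge2Q(s\sqrt k/2)$.*

*Proof.* (i) Gross's inequality and (6) bound the mutual information:
$$I(Y;u)\le s^2\,\mathbb E\sum_mp_m(sY)\ln\frac1{p_m(sY)}\le s^2\ln M.$$
Take $q_m=a_m$, and apply Bretagnolle–Huber to the law of $(Y,u)$ and the product of its marginals.

(ii) Take $q_m=a_m$ in (7). We have $\tilde p\ge a_m$ when $Y_1\ge\sqrt{\gamma(s)}Q^{-1}(a_m)$. So symbol $m$ contributes at least $a_mQ(\sqrt{\gamma(s)}Q^{-1}(a_m))$. The symbols with $a_m\ge1/(2M)$ have total mass at least $1/2$.

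(iii) Take $q=p(0)$. Quantization cannot increase total variation, so $\Omega\ge\mathbb E\,2Q(s|Y|/2)$. Now use $\mathbb E|Y|\le\sqrt k$ and the convexity of $Q$ on $[0,\infty)$. ∎

## Appendix B: Proof for Theorem 1

*Part (b).* For $M=2$, we have $1-\Omega=\min_q\mathbb E|p_1(sY)-q|$. Put $b=-\kappa Q^{-1}(a_1)$ and $q=\Phi(b)$. Since $|p-q|=p+q-2\min\{p,q\}$, (7) gives
$$1-\Omega\le\mathbb E|\Phi(b+sY_1)-\Phi(b)|=\tfrac12\Pr\{|Z_1-b|\le s|Y_1|\}.$$
The right side is largest at $b=0$, where it equals $\pi^{-1}\arctan s$. The sign quantizer attains this value, because $1/2$ is the median of $\Phi(sY_1)$.

*Part (a).* The limit at $0$ follows from Lemma 3(i). A point mass at the most likely symbol gives $\Omega\ge1/M$. For the limit at infinity, take $k=M$ and let $W$ report the index of the largest coordinate. In Lemma 2, let $\varphi_m$ indicate that $Y_m$ is largest. Then $\mathbb E\varphi_m=1/M$ and $\mathbb E\varphi_u\to1$.

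For monotonicity, let $\mathsf T_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}Z)$ and $\rho=s/\kappa$. Optimizing over $W$ in Lemma 2 gives
$$A_M(s)=\sup_{k,\varphi}V(\varphi,\rho),\qquad V(\varphi,\rho)=\mathbb E\max_m\mathsf T_\rho\varphi_m-\max_m\mathbb E\varphi_m.$$
Let $s'<s$, with corresponding correlation $\rho'<\rho$, and put $v=A_M(s')/2\ge A_2(s')/2>0$. Consider any $\varphi$ with $V(\varphi,\rho')\ge v$. Set $f_m=\mathsf T_\rho\varphi_m$ and $f=\max_mf_m$, and let $j(x)$ maximize $\mathsf T_{\rho'}\varphi_m(x)$. For standard Gaussian vectors $X,X'$ with correlation $\rho'/\rho$,
$$V(\varphi,\rho)-V(\varphi,\rho')=\mathbb E[f(X)-f_{j(X')}(X)]\ge0.\tag{8}$$

Choose $m$ with $\Pr\{j(X')=m\}\ge1/M$. Since $\mathbb E(f-f_m)\ge V(\varphi,\rho)\ge v$, the event $\{f(X)-f_m(X)\ge v/2\}$ has probability at least $v/2$. Apply Borell's inequality to this event and the complement of $\{j(X')=m\}$. It shows that the two events occur together with probability at least
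$$\Pr\{X_1\ge Q^{-1}(v/2),\ -X_1'\ge Q^{-1}(1/M)\}>0.$$
Thus (8) has a positive lower bound independent of $k$ and $\varphi$, and $A_M(s)>A_M(s')$. Finally, an increasing supremum of continuous functions is left-continuous.

*Part (c).* Write $\gamma=\gamma(s)$ and $\ell=\sqrt{2\ln M}$. Since $t_M\le\ell$, Lemma 3(ii) gives $1-A_M(s)\ge M^{-\gamma-o(1)}$.

For the reverse bound, use the largest-coordinate quantizer on $\mathbb R^M$, with $\varphi_m=\mathbf 1\{Y_m\ge\sqrt\gamma\,\ell\}$. Then $\mathbb E\varphi_m\le M^{-\gamma}$. Put $X=(sY+Z)/\kappa$. We can write $Y=(sX+Z')/\kappa$, with $Z'$ standard Gaussian and independent of $X$.

Fix a small $\varepsilon>0$. For large $M$, we have $\max_mX_m\ge(1-\varepsilon)\ell$, except with probability $e^{-M^\varepsilon}$. Since $s-\kappa\sqrt\gamma=\sqrt\gamma$,
$$1-\mathbb E\varphi_u\le e^{-M^\varepsilon}+Q\big((\sqrt\gamma-s\varepsilon)\ell\big).$$
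Apply Lemma 2, let $M\to\infty$, and then let $\varepsilon\to0$. ∎

## Appendix C: Proof for Theorem 2

*Converse.* Let $\varrho<\tau<\min\{s,s^*\}$. Strict monotonicity gives $\varepsilon=\alpha-A_M(\tau)>0$. Lemma 1, with $\tau_0=0$ and small fixed $\eta$, gives $\liminf P_e(\varrho\sqrt d)\ge\varepsilon$.

*Parameters for achievability.* If $s\le s^*$, output $0$. Otherwise fix $s_0\in(s^*,s)$, so that $A_M(s_0)>\alpha$. Lemma 2 at scale $s_0$ supplies $k$, $W$, $\varphi$ and $\varepsilon>0$ with
$$a+b+6\varepsilon<\beta,\qquad a=\max_m\mathbb E\varphi_m(Y),\quad b=1-\mathbb E\varphi_u(Y).\tag{9}$$

Let $K=\lceil M/\varepsilon^2\rceil$. For independent standard Gaussian vectors $Y^{(1)},\dots,Y^{(K)}$, bounding the largest deviation by the root sum of squares gives
$$\mathbb E\max_m\frac1K\sum_j\varphi_m(Y^{(j)})\le a+\sqrt{M/(4K)}\le a+\varepsilon.$$

Let $G$ be a $k\times d$ standard Gaussian matrix. Call unit vectors *nearly orthogonal* if their pairwise inner products have absolute value at most $\xi$. The covariance of $(Gw_1,\dots,Gw_K)$ is their Gram matrix tensored with $I_k$. Nondegenerate Gaussian laws depend continuously on their covariance in total variation. Hence there is $\xi\in(0,1)$, independent of $d$, such that nearly orthogonal $w_1,\dots,w_K$ satisfy
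$$\mathbb E\max_m\frac1K\sum_j\varphi_m(Gw_j)\le a+2\varepsilon.\tag{10}$$

Choose $T$ with $(1-\xi^2/4)^{\varepsilon T/2}s<s_0$. Let $\mathcal D$ be a $\zeta$-net of the unit sphere with at most $(3/\zeta)^d$ points. The constant $\zeta\le\xi/2$ is fixed below.

*The protocol.* There are $T$ rounds of $n$ sensors each. Sensor $i$ has its own public copy $G_i$ of $G$. The FC starts from $V=\{0\}$ and broadcasts $V$ before each round.

Let $\Pi$ be the projection onto $V^\perp$. Sensor $i$ computes
$$x=\Pi X_i,\qquad \lambda=\frac{s_0}{\sqrt{\max\{s_0^2,\ |x|^2/d-1\}}}.$$
It then applies $W$ to
$$\tilde X_i=\lambda G_ix/\sqrt d+\sqrt{1-\lambda^2}\,Z_i',$$
where $Z_i'\sim\mathcal N(0,I_k)$ is fresh.

The FC calls $w\in\mathcal D$ *plausible* if the sum over the round satisfies
$$\sum_i\varphi_{v_i}(G_iw)>(a+3\varepsilon)n.$$
It greedily selects nearly orthogonal plausible vectors, until it has $K$ or none can be added. It adds their span to $V$. Thus $V$ is always spanned by at most $KT$ net points.

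*The honest score.* Fix such a subspace with $s_1=|\Pi\theta|/\sqrt d\ge s_0$. Choose $w_V\in\mathcal D$ within $\zeta$ of $\Pi\theta/|\Pi\theta|$. Let $u_i^V$ be the symbol that sensor $i$ would send for this $V$.

Given $X_i$, the pair $(G_iw_V,\tilde X_i)$ is centered Gaussian. Its $k$ coordinate pairs are independent, with variances $1$ and $1+\lambda^2(|x|^2/d-1)$ and covariance $\lambda\langle w_V,x\rangle/\sqrt d$.

As $d\to\infty$, both $|x|^2/d-1-s_1^2$ and $\langle w_V,\Pi Z_i\rangle/\sqrt d$ tend to zero in probability, uniformly in $\theta$ and $V$. Thus the second variance tends to $1+s_0^2$, and the covariance is within $\zeta s_0+o(1)$ of $s_0$.

For small fixed $\zeta$ and all large $d$, the pair is therefore within total variation $\varepsilon$ of $(Y,s_0Y+Z)$. Consequently,
$$\mathbb E[1-\varphi_{u_i^V}(G_iw_V)]\le b+\varepsilon.\tag{11}$$

*An event that protects against all attacks.* Require that, in every round,
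$$\sum_i\max_m\frac1K\sum_j\varphi_m(G_iw_j)\le(a+3\varepsilon)n\tag{12}$$
for every nearly orthogonal $K$-tuple in $\mathcal D$, and
$$\sum_i[1-\varphi_{u_i^V}(G_iw_V)]\le(b+2\varepsilon)n\tag{13}$$
for every subspace considered in (11).

By (10), (11) and Hoeffding's inequality, each requirement fails with probability at most $e^{-2\varepsilon^2n}$. There are at most $2T(|\mathcal D|+1)^{KT}=e^{O(d)}$ requirements. If $n$ is a sufficiently large multiple of $d$, they all hold except with probability $e^{-\varepsilon^2n}$. This event does not depend on the attack, and we assume it from now on.

*Progress.* By (12), no $K$ plausible vectors are nearly orthogonal. So each greedy selection ends with a maximal family.

Call a round *good* if at least $(\beta-\varepsilon)n$ of its symbols are unchanged. At least $\varepsilon T$ rounds are good, since at least $\beta Tn$ symbols are unchanged overall.

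Consider a good round that starts with $|\Pi\theta|\ge s_0\sqrt d$. By (13) and (9), the score of $w_V$ is at least
$$(\beta-b-3\varepsilon)n>(a+3\varepsilon)n.$$
Hence $w_V$ is plausible, and some selected $w$ has $|\langle w,w_V\rangle|>\xi$. It follows that $|\langle w,\Pi\theta\rangle|\ge\xi|\Pi\theta|/2$. Since $\theta-\Pi\theta\in V$,
$$\operatorname{dist}(\theta,V+\mathbb Rw)\le\sqrt{1-\xi^2/4}\ \operatorname{dist}(\theta,V).\tag{14}$$

No round increases this distance. By the choice of $T$, it ends below $s_0\sqrt d$. The FC outputs an $\eta\sqrt d$-net of $\{z\in V:|z|\le R\}$, of size at most $(1+2s/\eta)^{KT}$. Its error is at most $(s_0+\eta)\sqrt d$. Taking $s_0$ close to $s^*$ and $\eta$ small proves achievability.

*No feedback.* If $\alpha<A_M(s)$, left-continuity gives $s^*<s$. Run only one round, which is necessarily good. By (14), the error coefficient is at most $\max\{s_0,s\sqrt{1-\xi^2/4}\}+\eta$. This is less than $s$ for small $\eta$. ∎

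## Appendix D: Proof for Theorem 3(a)

The quantizer randomly colors the index in the Poisson functional representation of Li and El Gamal [14]. The estimate (15) is a variant of Poisson matching [15]. The list bound combines random coding [9] with a separation of distant candidates in the spirit of [7].

*The quantizers.* Set
$$\lambda=e^{h/8},\qquad \sigma=\frac{96\sqrt{d\ln M}}h,\qquad r_1=2+\sqrt{8(1+\sigma^2)\ln(24L/\delta)}.$$
We will use $\delta/\beta=1-e^{-h}\le h\le\min\{\ln M,M\delta\}$. In particular,
$$\frac{\ln M}h=1+\frac{\ln(1/\beta)}h\le\frac2\delta.$$
Hence $L\le1+128/\delta^2$ and $r_1+1\le Cr_0$.

Each sensor has an independent public Poisson process $\{(y_j,t_j)\}$ of unit intensity on $\mathbb R^d\times(0,\infty)$. Each point has an independent uniform color in $\{1,\dots,M\}$.

Let $g_x$ be the density of $\mathcal N(x,\sigma^2I_d)$, and call $t_j/g_x(y_j)$ the *key* of point $j$ at $x$. For fixed $x$, the keys form a unit-rate Poisson process with independent marks $y_j\sim g_x$. Let $J(x)$ be the point with the smallest key. The sensor sends the color of $J(X_i)$.

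*The fusion rule.* Let $\mathcal D$ be a $1$-net of the parameter ball, with $|\mathcal D|\le(1+2R)^d$. For $z\in\mathcal D$, let $S_i(z)$ contain the points whose key at $z$ is at most $\lambda$ times the smallest key at $z$.

Call $F\subset\mathcal D$ a *rival set* of $z$ if $|F|<L$ and all its elements are at distance at least $r_1$ from $z$. Let $S_i(z,F)$ contain the points of $S_i(z)$ whose marks are strictly closer to $z$ than to every element of $F$.

The FC accepts $z$ if, for every rival set $F$, at least $(\beta-\delta/4)N$ indices $i$ have $v_i$ among the colors of $S_i(z,F)$. It outputs a maximal $r_1$-separated set of accepted points, truncated to $L$ points if necessary.

*A point near $\theta$ is accepted.* Fix $z\in\mathcal D$ within distance $1$ of $\theta$. First fix $x$ with $|x-z|\le3\sqrt d$, and put
$$a=\frac{|x-z|}\sigma\le\frac h{32\sqrt{\ln M}}.$$

Condition on the mark $y$ and key $w$ of $J(x)$. These are independent, and $\mathbb Ew=1$. Put $\Lambda=g_x(y)/g_z(y)$. The other points form a unit-intensity Poisson process on $\{(y',t):t>wg_x(y')\}$. The event $J(x)\notin S_i(z)$ requires one of them to have $t<w\Lambda g_z(y')/\lambda$. Bounding its probability by the expected number of such points gives
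$$\Pr\{J(x)\notin S_i(z)\}\le\mathbb E\Big(\frac\Lambda\lambda-\frac1{\Lambda'}\Big)_+\le\mathbb E\,\frac\Lambda\lambda\Big(\ln\frac{\Lambda\Lambda'}\lambda\Big)_+,$$
where $\Lambda'=g_z(y')/g_x(y')$ with $y'\sim g_z$.

The variables $\ln\Lambda$ and $\ln\Lambda'$ are independent $\mathcal N(a^2/2,a^2)$. Exponential tilting turns the last expectation into
$$\frac{e^{a^2}}\lambda\,\mathbb E\big(2a^2+\sqrt2\,aZ_1-h/8\big)_+,$$
where $Z_1$ is a standard normal scalar. Since $2a^2\le h/16$, and $\mathbb E(Z_1-t)_+\le\Phi'(t)$ for $t\ge0$,
$$\Pr\{J(x)\notin S_i(z)\}\le a\,e^{-h^2/(1024a^2)}\le\frac aM\le\frac\delta{24}.\tag{15}$$

Also, $\Pr\{|X_i-z|>3\sqrt d\}\le e^{-d/2}\le\delta/24$. The mark of $J(X_i)$ has law $\mathcal N(\theta,(1+\sigma^2)I_d)$. It is at least as close to a given rival as to $z$ with probability at most
$$\exp\Big(-\frac{(r_1-2)^2}{8(1+\sigma^2)}\Big)=\frac\delta{24L}.$$

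Thus $\Pr\{J(X_i)\notin S_i(z,F)\}\le\delta/8$. By the Chernoff bound, more than $\delta N/4$ such misses occur with probability at most $e^{-\delta N/24}$. There are at most $(|\mathcal D|+1)^L$ rival sets. By the assumption on $N$, the point $z$ is accepted under every attack, except with probability $e^{-c\delta N}$.

*The list is short.* Given the smallest key $w$ at a net point $z$, the count $|S_i(z)|-1$ is Poisson with mean $(\lambda-1)w$. With $b=1/(4\lambda)$,
$$\mathbb E(1+b)^{|S_i(z)|-1}=\frac1{1-(\lambda-1)b}\le e^{4(\lambda-1)b/3}.$$
We have $\ln(1+b)\ge7b/8$ and $(\lambda-1)b\ge\delta/32$. Markov's inequality therefore gives
$$\Pr\Big\{\sum_i(|S_i(z)|-1)>2(\lambda-1)N\Big\}\le e^{-\delta N/80}.$$
Since $2\lambda-1\le\lambda^2$, all net points satisfy $\sum_i|S_i(z)|\le e^{h/4}N$, except with probability $e^{-c\delta N}$.

Condition on uncolored processes with this property. Fix a word $\mathbf v$ and $r_1$-separated net points $z_1,\dots,z_L$. Let $F_l$ consist of those other than $z_l$. For each $i$, the sets $S_i(z_l,F_l)$ are disjoint. Hence the $LN$ indicators that $v_i$ is a color of $S_i(z_l,F_l)$ are independent. Their means sum to at most $LN\beta e^{-3h/4}$.

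If all the $z_l$ are accepted, these indicators sum to at least $(\beta-\delta/4)LN$. The Chernoff bound with parameter $h/4$ bounds this probability by
$$\exp\Big(LN\Big[\beta e^{-3h/4}(e^{h/4}-1)-\frac h4\Big(\beta-\frac\delta4\Big)\Big]\Big)\le e^{-LNh\delta/16}.$$
Here we used $e^x-1\le xe^x$ and $\beta e^{-h/2}\le\beta(1+e^{-h})/2=\beta-\delta/2$.

There are at most $M^N|\mathcal D|^L\le e^{LNh\delta/32}$ choices of word and points. So, except with probability $M^{-2N}$, no received word leads to $L$ separated accepted points. No truncation then occurs, and the output has a point within $r_1+1$ of $\theta$. ∎

## Appendix E: Proof for Theorem 3(b)

Near the threshold, the proof uses the Gaussian rotation argument of Maurey and Pisier [16]. It also uses the log-convexity of noise stability, which O'Donnell *et al.* [17] applied to hashing lower bounds.

**Lemma 4.** *Let $1/M<\beta\le7/8$ and $0<\tau\le c\,r_0/\sqrt d$, and let $W$ be a quantizer on $\mathbb R^d$. If $M\delta\ge1/48$, then $\Omega(W,\tau)\ge\beta$. If $M\delta<1/48$, then $\mathbb E\,\Omega(W^\mu,\tau)\ge\beta$ for $\mu\sim\mathcal N(0,\tau^2I_d)$.*

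*Proof. Case 1: $M\delta\ge1/48$.* Here $\delta\ge\beta/49$, so $\ln(1/\delta)\le C\ln(1/\beta)$. If the first term in (4) dominates, Lemma 3(iii) and (5) give the claim. We may therefore assume that
$$\tau\le c\sqrt{\ln M\,\ln(1/\beta)}\,/h.$$

Put $H=t_M^2/(h+\ln4)$. Since $h\ge\ln(49/48)$, (5) gives $H\ge c_1\ln M/h$ for a universal $c_1>0$.

Suppose $H\ge4$. Since $\ln(1/\beta)\le\ln M$, a small $c$ ensures $\tau\le H/2$, and hence $1+\sqrt{1+\tau^2}\le H$. Lemma 3(ii) and the monotonicity of $Q(x)e^{x^2/2}$ give
$$\Omega\ge\frac1{4M}\exp\Big(\frac{t_M^2}{1+\sqrt{1+\tau^2}}\Big)\ge\frac{e^h}M=\beta.$$

Suppose $H<4$. Then $\ln M/h\le4/c_1$, and for small $c$,
$$\tau^2\ln M\le(4c/c_1)^2\ln\frac1\beta\le\ln\frac1{\beta(2-\beta)}.$$
The last inequality holds uniformly for $\beta\le7/8$. Lemma 3(i) now gives $\Omega\ge\beta$.

*Case 2: $M\delta<1/48$.* Let $\theta=\mu+\tau Y\sim\mathcal N(0,2\tau^2I_d)$. Let $m^*$ maximize $p_m(\theta)$, and define
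$$\nu(\theta)=\sum_{m\ne m^*}\min\{1,Mp_m(\theta)\}.$$
The uniform target has overlap $(1+\mathbb E\nu)/M$. We are done unless $\mathbb E\nu<M\delta$, so assume this. We will show that a point-mass target then succeeds.

By subadditivity,
$$1-p_{m^*}\le\min\{1,M(1-p_{m^*})\}\le\nu.$$
Let $\psi_m$ be $(\Phi^{-1}(p_m)+t_M)/(2t_M)$, clipped to $[0,1]$. It equals $0$ when $p_m\le1/(2M)$, and $1$ when $p_m\ge1-1/(2M)$. By (6), it is $1/(2t_M)$-Lipschitz.

At most $2\nu$ indices $m\ne m^*$ have $p_m>1/(2M)$. The indicator of $p_{m^*}<1-1/(2M)$ is also at most $2\nu$. Moreover, $|\psi_m-p_m|$ is at most twice each of $\min\{1,Mp_m\}$ and $\min\{1,M(1-p_m)\}$. Hence, almost everywhere,
$$\sum_m|\nabla\psi_m|\le\frac{2\nu}{t_M},\qquad\sum_m|\psi_m-p_m|\le4\nu.\tag{16}$$

Let $\theta'$ be an independent copy of $\theta$, and put $\theta_\omega=\theta\cos\omega+\theta'\sin\omega$. The derivative of this path has law $\mathcal N(0,2\tau^2I_d)$ and is independent of $\theta_\omega$. Integrating along the path and using (16) gives
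$$\mathbb E\,\mathrm{TV}\big(p(\theta),p(\theta_\omega)\big)\le4M\delta+\sqrt2\,\omega\tau M\delta/t_M.$$
Keeping only the term $m^*$ in the inner product gives $\langle p(\theta),p(\theta_\omega)\rangle\ge1-2\nu(\theta)-\mathrm{TV}$. Therefore
$$F(\cos\omega):=\mathbb E\langle p(\theta),p(\theta_\omega)\rangle-\frac1M\ge\frac12-6M\delta-\frac{\sqrt2\,\omega\tau M\delta}{t_M}.\tag{17}$$

Set $n=\ln(1/\delta)/\ln4\ge1$, and choose $\omega\in(0,\pi/2)$ with $\cos\omega=2^{-1/n}$. Then $\omega\le\sqrt{2/n}$. In the present case, the second term in (4) dominates and $h\ge M\delta/2$. So a small $c$ ensures $\tau\le t_M\sqrt n/(16M\delta)$. Now (17) gives $F(2^{-1/n})\ge1/4$.

Expanding the functions $p_m-1/M$ in Hermite polynomials gives $F(\rho)=\sum_jw_j\rho^j$, with $w_j\ge0$ and $\sum_jw_j\le1$. By Jensen's inequality,
$$F(1/2)\ge F(2^{-1/n})^n\ge4^{-n}=\delta.$$
Two conditionally independent draws from $\mathcal N(\mu,\tau^2I_d)$ have correlation $1/2$. Writing $a_m(\mu)=\mathbb E[p_m(\theta)\mid\mu]$, we conclude that
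$$\mathbb E\,\Omega(W^\mu,\tau)\ge\mathbb E\max_ma_m(\mu)\ge\mathbb E\sum_ma_m(\mu)^2=\frac1M+F(1/2)\ge\beta.\qquad∎$$

To prove Theorem 3(b), apply Lemma 4 with $\beta+\delta/8\le7/8$ in place of $\beta$. This changes $r_0$ by at most a universal factor. Take
$$\tau=\min\{c\,r_0,\ R/3\}/\sqrt d.$$
Lemma 1 then applies with $\varepsilon=\delta/8$, $\eta=1/2$, $r=\tau\sqrt d/2$ and $\tau_0\in\{0,\tau\}$.

For $L\le e^{d/16}$ and $d\ge C\ln(1/\delta)$, we have $\Delta\le\delta/64$. Hence $P_e(r)\ge\delta/16$. For fixed networks with $N\ge C/\delta^2$, the second bound of Lemma 1 gives $P_e(r)\ge1/2$. When $M\delta\ge1/48$, we may take $\tau_0=0$, so the first bound also covers feedback. ∎

## References

[1] S. Marano, V. Matta, and L. Tong, "Distributed detection in the presence of Byzantine attacks," *IEEE Trans. Signal Process.*, 2009.

[2] V. S. S. Nadendla, Y. S. Han, and P. K. Varshney, "Distributed inference with M-ary quantized data in the presence of Byzantine attacks," arXiv:1306.4036, 2013.

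[3] A. Cheu, A. Smith, and J. Ullman, "Manipulation attacks in local differential privacy," *IEEE Symp. Security and Privacy*, 2021.

[4] J. Acharya, Z. Sun, and H. Zhang, "Robust testing and estimation under manipulation attacks," arXiv:2104.10740, 2021.

[5] P. Abdalla and J. Chen, "Robust mean estimation under quantization," arXiv:2601.07074, 2026.

[6] M. Charikar, J. Steinhardt, and G. Valiant, "Learning from untrusted data," *STOC*, 2017.

[7] I. Diakonikolas, D. M. Kane, and A. Stewart, "List-decodable robust mean estimation and learning mixtures of spherical Gaussians," *STOC*, 2018.

[8] Z. Chen, S. Compton, D. Kane, and J. Li, "High-accuracy list-decodable mean estimation," arXiv:2511.17822, 2025.

[9] P. Elias, "Error-correcting codes for list decoding," *IEEE Trans. Inf. Theory*, 1991.

[10] C. Borell, "Geometric bounds on the Ornstein–Uhlenbeck velocity process," *Z. Wahrsch. Verw. Gebiete*, 1985.

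[11] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014.

[12] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, 1975.

[13] J. Bretagnolle and C. Huber, "Estimation des densités: risque minimax," *Z. Wahrsch. Verw. Gebiete*, 1979.

[14] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, 2018.

[15] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, 2021.

[16] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," *Lecture Notes in Math.*, vol. 1206, 1986.

[17] R. O'Donnell, Y. Wu, and Y. Zhou, "Optimal lower bounds for locality-sensitive hashing (except when q is tiny)," *ACM Trans. Comput. Theory*, 2014.
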